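\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\def\F{{\mathbb F}}
\def\HH{{\mathbb H}}
\def\Sn{{\mathbb S}_n}
\def\eps{\varepsilon}
\def\tod{\stackrel{\cal D}\longrightarrow}
\def\topr{\stackrel{p}\longrightarrow}
\def\eop{\hfill\mbox{$\Box$}\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{The isotonic $L_2$-projection of a hazard on the whole half-line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The isotonic $L_2$-projection test for an increasing hazard is defined on a bounded interval, where its statistic is asymptotically normal at rate $n^{5/6}$. We ask what happens if the interval is the whole support. The asymptotic mean and variance stay finite, but a few of the largest observations can now move the projection far away from the tail. For a constant hazard, the statistic and the estimator of the distribution function converge at rate $1/\log n$. For a gamma distribution with shape $k>1$ the exponent in the rate is random, with an explicit limit law, and the normal limit of the statistic loses mass $(\tfrac{12}5e^{-7/5})^{k-1}$ to infinity. For Weibull distributions a normal limit survives, but the mean squared error is $n^{-1+o(1)}$ only if the shape is at least $2$. We also find the polynomial rate of the estimator for every continuous distribution with increasing hazard, and prove a Kiefer--Wolfowitz theorem on the whole support.
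\end{abstract}

{\small\noindent{\it AMS subject classifications.} Primary 62G20, 62G10; secondary 62N05.\\
{\it Keywords.} failure rate, convex minorant, extreme order statistics, Kiefer--Wolfowitz theorem.}

\section{Introduction}

To say that a component wears out is to say that the hazard rate of its life time increases, and the claim is usually meant for all ages. The standard models for aging, the gamma and Weibull distributions with shape above one, have a hazard that increases on the whole half-line. Nonparametric theory for increasing hazards, however, is mostly developed on an interval that stops well before the largest observations.

A classical estimator under this constraint replaces the empirical cumulative hazard by its greatest convex minorant. In the spirit of {\sc Kiefer and Wolfowitz} (1976), {\sc Wang} (1986) showed under regularity conditions that the resulting distribution function is within $o_p(n^{-1/2})$ of the empirical one, on any fixed interval ending inside the support. On such intervals the distance between a cumulative estimator and its convex minorant is now well understood. See {\sc Durot and Lopuha\"a} (2014) for the supremum distance and {\sc Lopuha\"a and Musta} (2018) for $L_p$-distances.

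The same distance can be used for testing. Global goodness-of-fit tests for an increasing hazard were proposed by {\sc Tenga and Santner} (1984) and {\sc Lando} (2023), and tests on a given interval by {\sc Hall and Van Keilegom} (2005) and {\sc Durot} (2008). Our starting point is the integral statistic of {\sc Groeneboom and Jongbloed} (2012, 2013). On a fixed interval it is of order $n^{-1/2}$ for a constant hazard. For a strictly increasing hazard it has a mean of order $n^{-2/3}$ and normal fluctuations of order $n^{-5/6}$. The user has to choose the interval, and the choice matters. In one of the simulations of the 2012 paper, the power of the exponentially calibrated test falls from $0.742$ to $0.258$ when the endpoint moves from the $80$th to the $95$th percentile.

In this paper we ask whether the endpoint can be dispensed with. There is good reason to expect so. The statistic is bounded, it gives little weight to the tail, and the integrals giving its asymptotic mean and variance converge over the whole support. Nevertheless the answer is negative for some of the most common life time distributions. Among the largest observations, where the cumulative hazard is about $\log n$, its empirical version makes an error of order one. If the true cumulative hazard bends too little, this error pulls down a very long edge of the convex minorant. We determine how far back that edge reaches. Its position is governed by the ratio statistic of {\sc Daniels} (1945), whose law also describes the inconsistency of the Grenander estimator at zero ({\sc Woodroofe and Sun} (1993)). For that estimator the distribution function keeps its rate $n^{-1/2}$, by Marshall's lemma. Here it does not.

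Section \ref{sec:setting} contains the results for a constant hazard, the rate for a general increasing hazard, and the limit laws. As far as we know, the logarithmic rate, the random exponent and the defective normal limit have not been noticed before. Section \ref{sec:families} treats the gamma and Weibull families, and compares the projection with the maximum likelihood estimator. The proofs are in the appendix.

\section{Setting and limit theorems}
\label{sec:setting}

Let $X_1,\dots,X_n$ be a sample from a continuous distribution function $F_0$ whose support has endpoints $0$ and $\omega\le\infty$. Except in Theorem \ref{th:exp}(iii), the cumulative hazard $H_0=-\log(1-F_0)$ is convex on $[0,\omega)$. Its right derivative is the hazard $h_0$. Let $\F_n$ be the empirical distribution function and $\HH_n=-\log(1-\F_n)$.

For $b\in(0,\infty]$, let $\hat H_{n,b}$ be the greatest convex minorant of $x\mapsto\HH_n(x-)$ on $[0,b\wedge X_{(n)}]$, extended by $\infty$ to the right of $X_{(n)}$. Its derivative is the isotonic $L_2$-projection, which minimizes $\frac12\int h^2\,dx-\int h\,d\HH_n$ over nondecreasing functions $h$ on $[0,b\wedge X_{(n)})$. Put
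$$
\hat F_{n,b}=1-e^{-\hat H_{n,b}},\qquad
T_n(b)=\int_{[0,b]}\bigl\{\F_n(x-)-\hat F_{n,b}(x)\bigr\}\,d\F_n(x).
$$
For $b=\infty$ we write $\hat H_n$, $\hat F_n$ and $T_n$. The supremum norm on $[0,\infty)$ is denoted by $\|\cdot\|$.

We will use the following result, Theorem 2.1 of {\sc Groeneboom and Jongbloed} (2012), proved in their 2013 paper. Let $T_n[a,b]$ be the statistic with both the minorant and the integral taken on a fixed interval $[a,b]\subset[0,\omega)$. If $h_0$ is positive on $[a,b]$ and has a positive continuous derivative there, then
\begin{equation}
\label{GJ}
n^{2/3}ET_n[a,b]\to\mu(a,b),\qquad n^{5/6}\bigl\{T_n[a,b]-ET_n[a,b]\bigr\}\tod N\bigl(0,\sigma^2(a,b)\bigr),
\end{equation}
where
\begin{align*}
\mu(a,b)&=E\zeta(0)\int_a^b\Bigl(\frac{2h_0f_0}{h_0'}\Bigr)^{1/3}dF_0,\\
\sigma^2(a,b)&=2\int_0^\infty{\rm cov}(\zeta(0),\zeta(s))\,ds\int_a^b\Bigl(\frac{2h_0f_0}{h_0'}\Bigr)^{4/3}dF_0 .
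\end{align*}
Here $f_0$ is the density, and $\zeta$ is the distance of $W(x)+x^2$ to its greatest convex minorant, for a two-sided Brownian motion $W$.

Let $Q=H_0^{-1}$. We call $t$ the {\it level} of the point $Q(t)$, so that the largest observation has level $\log n+O_p(1)$. For $s>0$ let $\ell_s(x)=s+h_0(Q(s))\{x-Q(s)\}$ be the tangent to $H_0$ at level $s$. The bending of $H_0$ between levels $s$ and $t$ is
\begin{equation}
\label{defB}
B(s,t)=t-\ell_s(Q(t))=\int_s^t\Bigl\{1-\frac{h_0(Q(s))}{h_0(Q(u))}\Bigr\}\,du\ge0 .
\end{equation}
For $s\le t$ it is nondecreasing in $t$ and nonincreasing in $s$. The noise at level $t$ is described by
$$
M(t)=\frac{e^t}n\,\#\{i:H_0(X_i)\ge t\},\qquad m(t)=\log M(t),\qquad m^*=\max_{t\ge0}m(t).
$$
By Daniels' theorem, $m^*$ is standard exponential for every $n$. Bending and noise compete through the identity
\begin{equation}
\label{identity}
\HH_n(Q(t)-)-\ell_s(Q(t))=B(s,t)-m(t),
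\end{equation}
which has two deterministic consequences.

\begin{lemma}
\label{lem:tangent}
Let $s>0$ and $n\ge3$.
\begin{enumerate}
\item[(i)] $1-\hat F_n(Q(s))\le e^{-s}\sup_{t\ge0}M(t)e^{-B(s,t)}$.
\item[(ii)] Let $0<\eps\le1$ and $\eta\ge0$. If $m(s)\ge-\eta$, and $m(t)\ge B(s,t)+\eps$ for some $t\ge s+2$, then
$$
\hat H_n(Q(u))\le u+\eta-\frac{\eps}{2\log n},\qquad u\in[s+1,s+2].
$$
\end{enumerate}
\end{lemma}

For a constant hazard $B$ vanishes, and the noise in the tail reaches every level.

\begin{theorem}
\label{th:exp}
Let $\xi$ be standard exponential and $Z$ standard normal.
\begin{enumerate}
\item[(i)] If $F_0$ is standard exponential, then
$$
\sup_{x\ge0}\Bigl|(\log n)\bigl\{F_0(x)-\hat F_n(x)\bigr\}-m^*xe^{-x}\Bigr|\topr0,\qquad(\log n)\,T_n\tod\tfrac14\xi .
$$
\item[(ii)] If $F_0$ is standard exponential, $b_n\to\infty$ and $ne^{-b_n}\to\infty$, then
$$
\sqrt n\,b_ne^{-b_n/2}\,T_n(b_n)\tod\tfrac14|Z| .
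$$
\item[(iii)] If the sample has cumulative hazard $x^{p_n}$, where $p_n\le1$ and $(1-p_n)\log n\log\log n\to\nu\in[0,\infty)$, then $(\log n)\,T_n\tod\frac14(\xi+\nu)$.
\end{enumerate}
\end{theorem}

By (ii), the rate $n^{-1/2}$ is lost however slowly the endpoint tends to infinity.

\begin{remark}
{\rm The exponential distribution is least favorable for $T_n$, by the coupling in Lemma 2.1 of {\sc Groeneboom and Jongbloed} (2012). Indeed, the minorant for the exponential sample $H_0(X_i)$, composed with $H_0$, is a convex minorant of $\HH_n$. So the smallest constant critical value giving level $\alpha$ is asymptotic to $\log(1/\alpha)/(4\log n)$. Against the decreasing hazards in (iii), the limiting power of this test is $\min(1,\alpha e^\nu)$. A Weibull shape thus has to be of order $1/(\log n\log\log n)$ below one to be noticed, where a parametric test needs only $n^{-1/2}$.}
\end{remark}

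For a general increasing hazard, the rate is determined by the index
$$
\theta_0=\sup\bigl\{\theta\in(0,1):B(\theta t,t)\to\infty\mbox{ as }t\to\infty\bigr\},\qquad\sup\emptyset=0 .
$$
No smoothness is needed for the next result.

\begin{theorem}
\label{th:rate}
\begin{enumerate}
\item[(i)] The sequence $n^\theta\|\hat F_n-F_0\|$ tends to zero in probability if $\theta<\theta_0\wedge\frac12$, and is not tight if $\theta>\theta_0\wedge\frac12$.
\item[(ii)] If $\theta_0>\frac12$, then $\|\hat F_n-F_0\|=O_p(n^{-1/2})$. If moreover $H_0$ is strictly convex, then $\sqrt n\,\|\hat F_n-\F_n\|\topr0$.
\end{enumerate}
\end{theorem}

Part (ii) extends the equivalence of {\sc Wang} (1986) to the whole support, and part (i) shows that the constant $\frac12$ cannot be lowered. Every index in $(0,1)$ occurs. For $r>1$, a step hazard that doubles at the levels $r,r^2,\dots$ has $\theta_0=1/r$, by (\ref{defB}).

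For limit laws we assume that $h_0$ is continuously differentiable on $(0,\omega)$ and that $\gamma(t)=(h_0'/h_0^2)(Q(t))$ satisfies
\begin{equation}
\label{cond}
\inf_{t>0}\,(1+t)^2\gamma(t)>0,\qquad\lim_{t\to\infty}t^2\gamma(t)=\kappa\in(0,\infty].
\end{equation}
At level $t$ the function $h_0f_0/h_0'$ equals $e^{-t}/\gamma(t)$, which is bounded. Hence $\mu=\mu(0,\omega)$ and $\sigma^2=\sigma^2(0,\omega)$ are finite. Let $\Theta$ have the distribution function
$$
G_\kappa(\theta)=\bigl(\theta^{-1}e^{1-1/\theta}\bigr)^\kappa,\qquad0<\theta<1,
$$
with $\Theta=1$ and $G_\kappa=0$ on $(0,1)$ if $\kappa=\infty$. As centering we take
$$
\mu_n=ET_n\bigl(F_0^{-1}(1-n^{-9/20})\bigr).
$$

\begin{theorem}
\label{th:main}
Suppose that (\ref{cond}) holds. Then $n^{2/3}\mu_n\to\mu$, and the following statements hold.
\begin{enumerate}
\item[(i)] The rate exponents converge in distribution:
$$
-\frac{\log\|\hat F_n-F_0\|}{\log n}\tod\Theta\wedge\tfrac12,\qquad-\frac{\log T_n}{\log n}\tod(2\Theta)\wedge\tfrac23 .
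$$
\item[(ii)] For every $x>0$, $P\bigl(\sqrt n\,\|\hat F_n-\F_n\|\le x\bigr)\to1-(2/e)^\kappa$.
\item[(iii)] For every real $x$, with $\Phi$ the standard normal distribution function,
$$
P\bigl(n^{5/6}(T_n-\mu_n)\le x\bigr)\to\Bigl\{1-\bigl(\tfrac{12}5e^{-7/5}\bigr)^\kappa\Bigr\}\,\Phi(x/\sigma).
$$
\item[(iv)] If $1-F_0(b_n)\le n^{-9/20}$ and $n\{1-F_0(b_n)\}\to\infty$, then $n^{5/6}\{T_n(b_n)-\mu_n\}\tod N(0,\sigma^2)$.
\end{enumerate}
\end{theorem}

Informally, the long edge of the minorant starts at level $\Theta\log n$, where the survival probability is $n^{-\Theta}$. It spoils the equivalence with $\F_n$ if $\Theta<\frac12$, the normal fluctuations of $T_n$ if $\Theta<\frac5{12}$, and the order $n^{-2/3}$ of $T_n$ if $\Theta<\frac13$. Under (\ref{cond}) the limit in (iii) is a proper normal law if and only if $\kappa=\infty$. By (iv), the defect disappears if the expected number of excluded observations tends to infinity, however slowly.

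\section{A study of the gamma and Weibull families}
\label{sec:families}

The gamma distribution with shape $k>1$ has $1/h_0(x)=\int_0^\infty(1+y/x)^{k-1}e^{-y}\,dy$, so
$$
\frac{h_0'(x)}{h_0(x)^2}=\frac{k-1}{x^2}\int_0^\infty y\,(1+y/x)^{k-2}e^{-y}\,dy .
$$
This is positive, tends to infinity at zero, and is asymptotic to $(k-1)/x^2$ at infinity, where $H_0(x)\sim x$. Thus (\ref{cond}) holds with $\kappa=k-1$. Table \ref{tab} gives some limits computed from Theorem \ref{th:main}. Its last row concerns the test with the normal critical value $\mu_n+\sigma\Phi^{-1}(0.9)n^{-5/6}$. Convergence takes place on the scale of $\log n$, so the entries should not be read as approximations for moderate samples.

\begin{table}[ht]
\centering
\caption{Limiting probabilities for the gamma distribution with shape $k$.}
\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$k$&$1.5$&$2$&$3$&$5$&$10$\\
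\hline
$\sqrt n\,\|\hat F_n-\F_n\|>1$&0.858&0.736&0.541&0.293&0.063\\
$T_n>2\mu_n$&0.637&0.406&0.165&0.027&0.000\\
rejection at nominal level $0.1$&0.792&0.633&0.415&0.210&0.108\\
\hline
\end{tabular}
\end{table}

For $\kappa<\infty$ the variable $\Theta$ has mass arbitrarily close to zero. By Theorem \ref{th:main}(i), $E\|\hat F_n-F_0\|$ and $ET_n$ therefore decrease more slowly than every power of $n$, for every gamma distribution with $k>1$. In particular, the centering used in (\ref{GJ}) gives $n^{5/6}(T_n-ET_n)\topr-\infty$.

The Weibull distribution, $H_0(x)=x^p$ with $p>1$, has $\gamma(t)=(p-1)/(pt)$ and $\kappa=\infty$. A long edge is now a rare event, but it can still dominate expectations. For $q>0$, let $\rho_q$ be the positive solution of
\begin{equation}
\label{rho}
(p-1)(1+\rho)\bigl\{(1+\rho)^{1/(p-1)}-1\bigr\}=q .
\end{equation}
The left side increases in $\rho$ and decreases in $p$, so $\rho_q$ is strictly increasing in $p$. We have $\rho_2=1$ at $p=2$, and $\rho_2=\frac56$ at a value $p^*\approx1.56$.

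\begin{theorem}
\label{th:weibull}
Let $H_0(x)=x^p$ with $p>1$.
\begin{enumerate}
\item[(i)] For every $q>0$, $E\|\hat F_n-F_0\|^q=n^{-\min(\rho_q,\,q/2)+o(1)}$. In particular, $E\|\hat F_n-F_0\|^2=n^{-1+o(1)}$ if and only if $p\ge2$.
\item[(ii)] If $p>p^*$, then $n^{5/6}(T_n-ET_n)\tod N(0,\sigma^2)$. If $p<p^*$, then $n^{5/6}(T_n-ET_n)\topr-\infty$.
\end{enumerate}
\end{theorem}

These effects come from giving all ages the same weight in the $L_2$-criterion. Weighting by the fraction at risk leads to the maximum likelihood estimator $\tilde h_n$ of {\sc Marshall and Proschan} (1965). It is the slope of the greatest convex minorant of $\F_n(x-)$, plotted against $\int_0^x(1-\F_n)\,dy$. Let $\tilde F_n(x)=1-\exp(-\int_0^x\tilde h_n)$ for $x<X_{(n)}$, and $\tilde F_n(x)=1$ otherwise. For comparison we record a simple variant of Marshall's lemma.

\begin{lemma}
\label{lem:mle}
For every $n$ and every convex $H_0$, $E\|\tilde F_n-\F_n\|^2\le16/n$.
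\end{lemma}

So a test on the whole half-line can have a critical value of order $n^{-1/2}$, if it uses the weighted projection.

\section{Appendix}

Write $L=\log n$, $E_i=H_0(X_i)$, $S_0=1-F_0$, $\Sn(x)=1-\F_n(x-)$, $\hat S_{n,b}=1-\hat F_{n,b}$ and $\delta_n=\|\F_n-F_0\|$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the level. ``With high probability'' means with probability tending to one. We use three standard facts.

\begin{enumerate}
\item[(F1)] The right-continuous version of $M$ is a martingale, with $M(0)=1$ and $E\{M(t)-M(s)\}^2=(e^t-e^s)/n$ for $s\le t$. By Doob's inequality, $E\sup_{t\le u}|M(t)-1|^2\le4e^u/n$. Also $|M(t)-1|\le e^t\delta_n$.
\item[(F2)] Given the variables $E_i\wedge u$, and on the event $M(u)>0$, the variable $\sup_{t\ge u}m(t)-m(u)$ is standard exponential. Indeed, $M(t)/M(u)={\mathbb G}(v)/v$, where $v=e^{u-t}$ and ${\mathbb G}$ is a uniform empirical distribution function. Daniels' theorem states that $P(\sup_v{\mathbb G}(v)/v\ge z)=1/z$ for $z\ge1$, for every sample size.
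\item[(F3)] Since $\hat S_n\ge\Sn$, we have $\hat S_n-S_0\ge-\delta_n$. Moreover $\sqrt n\,\|\hat F_n-F_0\|\ge\sqrt n\sup(\Sn-S_0)$, and the right side has a limit law on $(0,\infty)$.
\end{enumerate}

\noindent
{\bf Proof of Lemma \ref{lem:tangent}.} By (\ref{identity}), the line $\ell_s-\sup_t\{m(t)-B(s,t)\}$ lies below $\HH_n(\cdot\,-)$, and hence below $\hat H_n$. Evaluating it at $Q(s)$ gives (i).

For (ii), write $Q(u)=(1-\lambda)Q(s)+\lambda Q(t)$. Since $m(t)$ is finite, $\HH_n(Q(t)-)\le L$. By (\ref{identity}) also $\HH_n(Q(t)-)\le\ell_s(Q(t))-\eps$ and $\HH_n(Q(s)-)\le s+\eta$. Convexity of $\hat H_n$ and the inequality $\ell_s(Q(u))\le u$ give
$$
\hat H_n(Q(u))\le\eta+\min\{u-\lambda\eps,\ s+\lambda L\}.
$$
Use the first term if $\lambda\ge1/(2L)$. Otherwise the second term is at most $u-\frac12$.\eop

\noindent
{\bf Proof of Theorem \ref{th:exp}.} We treat the three cases together. In (i) and (ii) put $p_n=1$ and $\nu=0$. In (i) and (iii) put $b_n=\infty$. Let
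$$
l_n=b_n\wedge L,\qquad\eps_n=(e^{l_n}/n)^{1/2},\qquad r_n=\eps_n/l_n,\qquad U_n=\eps_n^{-1}\max_{t\le b_n}m(t),\qquad V_n=U_n+\nu .
$$
In (i) and (iii), $U_n=m^*$ is standard exponential. In (ii), the martingale $(M-1)/\eps_n$ on $[0,b_n]$ has jumps of size at most $\eps_n\to0$. Its predictable variation is
$$
e^{-b_n}\int_0^te^uM(u)\,du=e^{-b_n}(e^t-1)+o_p(1),
$$
uniformly in $t\le b_n$. The martingale central limit theorem gives $U_n\tod\max_{[0,1]}W$, which has the law of $|Z|$. In all cases the limit of $U_n$ is strictly positive.

For fixed $\rho<1$, (F1) gives
\begin{equation}
\label{early}
\sup_{t\le\rho l_n}|m(t)|=O_p\bigl(\eps_ne^{-(1-\rho)l_n/2}\bigr)=o_p(r_n).
\end{equation}
Since $\max_iE_i=L+O_p(1)$, the maximum defining $U_n$ is thus attained at a level $t_n=l_n(1+o_p(1))$. The points $y_n=t_n^{1/p_n}$ and $z_n=b_n\wedge X_{(n)}$ are also $l_n(1+o_p(1))$. On $(0,z_n]$ put
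$$
g_n(x)=x-\HH_n(x-)=m(x^{p_n})+x(1-x^{p_n-1}).
$$
The factor $1-x^{p_n-1}$ is nondecreasing, and equals $r_n(\nu+o_p(1))$ at $y_n$ and at $z_n$. If $x^{p_n}\le\rho l_n$ we bound $m(x^{p_n})$ by (\ref{early}). Otherwise $m(x^{p_n})\le\eps_nU_n\le r_nU_nx/\rho$. As $\rho$ can be taken arbitrarily close to one, for each $\eta>0$ we have with high probability
$$
g_n(x)\le r_n\{(V_n+\eta)x+\eta\}\ \mbox{ on }[0,z_n],\qquad g_n(y_n)\ge r_n(V_n-\eta)y_n .
$$
The first inequality provides a linear minorant of $\HH_n(\cdot\,-)$. The second bounds its chord from $0$ to $y_n$. Hence
$$
x-r_n\{(V_n+\eta)x+\eta\}\le\hat H_{n,b_n}(x)\le x-r_n(V_n-\eta)x,
$$
where the left inequality holds for all $x\le b_n$ and the right one for $x\le y_n$. For $x>y_n$ we replace the right one by $\hat S_{n,b_n}\ge\Sn$, and note that
\begin{equation}
\label{close}
\sup_x|\Sn(x)-e^{-x}|=O_p(n^{-1/2})+O(1-p_n)=o_p(r_n).
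\end{equation}
Since $r_n\to0$, $y_n\topr\infty$ and $V_n$ is tight, it follows that
$$
\sup_{x\le b_n}\bigl|r_n^{-1}\{\hat S_{n,b_n}(x)-e^{-x}\}-V_nxe^{-x}\bigr|\topr0 .
$$
Together with (\ref{close}) this gives $T_n(b_n)/r_n=V_n\int_{[0,b_n]}xe^{-x}\,d\F_n(x)+o_p(1)=\frac14V_n+o_p(1)$.\eop

The upper bounds in Theorem \ref{th:rate} follow from the next lemma, which is also needed for Theorem \ref{th:main}(ii).

\begin{lemma}
\label{lem:upper}
Let $\theta\in(0,1)$ and $0<A<\liminf_{t\to\infty}B(\theta t,t)$. Then $1\{m^*\le A\}\|\hat F_n-F_0\|$ is $O_p(Ln^{-\theta})$ if $\theta\le\frac12$, and $O_p(n^{-1/2})$ if $\theta>\frac12$. If $\theta>\frac12$ and $H_0$ is strictly convex, then $1\{m^*\le A\}\sqrt n\,\|\hat F_n-\F_n\|\topr0$.
\end{lemma}

\noindent
{\bf Proof.} Applying (F1) for $u=1,2,\dots$ and summing shows that
$$
K_n=\sup_{t\ge0}\sqrt n\,e^{-t/2}|M(t)-1|/(1+t)
$$
has bounded second moment. So we may work on the event $\{m^*\le A,\ K_n\le K\}$ for a fixed $K$. Choose $A'>A$ and $s_0$ with $B(s,s/\theta)\ge A'$ for $s\ge s_0$, and put $s'=s\vee s_0$. For $t\ge s'/\theta$, monotonicity of $B$ gives $M(t)e^{-B(s,t)}\le e^{A-A'}<1$. By Lemma \ref{lem:tangent}(i),
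\begin{equation}
\label{envelope}
\hat S_n(Q(s))-e^{-s}\le Kn^{-1/2}(1+s'/\theta)\,e^{s'/(2\theta)-s}.
\end{equation}
If $\theta\le\frac12$, this is $O(Ln^{-\theta})$ for $s\le\theta L$. For larger $s$, Lemma \ref{lem:tangent}(i) gives $\hat S_n(Q(s))\le e^An^{-\theta}$. If $\theta>\frac12$, (\ref{envelope}) is $O(n^{-1/2})$ uniformly in $s$. With (F3) this proves the first assertion.

Now let $\theta>\frac12$ and let $H_0$ be strictly convex. By (\ref{envelope}) and the bound on $K_n$, $\sqrt n(\hat S_n-\Sn)$ is uniformly small at the levels above a large fixed $s_1\ge s_0$. For $x=Q(s)$ and $z=Q(t)$ we have
$$
B(s,t)\ge H_0(x)+H_0(z)-2H_0\bigl(\tfrac12(x+z)\bigr).
$$
So, for each $r>0$, $B$ is bounded away from zero on $\{s\le s_1,\ t\le s_1/\theta,\ |t-s|\ge r\}$. On our event $M\to1$ uniformly on $[0,s_1/\theta]$. Hence, for large $n$, $M(t)e^{-B(s,t)}\le M(s)$ whenever $s\le s_1$ and $|t-s|\ge r$. Lemma \ref{lem:tangent}(i) then yields
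$$
0\le(\hat S_n-\Sn)(Q(s))\le\sup_{|t-s|\le r}|M(t)-M(s)|,\qquad s\le s_1 .
$$
The assertion follows on letting $r\downarrow0$, by the asymptotic equicontinuity of $\sqrt n(M-1)$ on compact intervals.\eop

\noindent
{\bf Proof of Theorem \ref{th:rate}.} For $0<\theta<\theta_0$, Lemma \ref{lem:upper} applies with arbitrarily large $A$. This gives (ii) and the first half of (i). For $\theta>\frac12$, tightness fails by (F3).

It remains to consider $\theta_0<\theta\le\frac12$. Take $\theta'\in(\theta_0,\theta)$. There are $A<\infty$ and $t_j\to\infty$ with $B(\theta't_j,t_j)\le A$. Let $n=\lceil e^{t_j}\rceil$ and $s=\theta't_j$. Then $M(t_j)$ is asymptotically Poisson with mean one, so $P(m(t_j)\ge A+1)$ stays away from zero. By (F1), $m(s)\ge-1/(4L)$ with high probability. When both events occur, Lemma \ref{lem:tangent}(ii) gives
$$
\|\hat F_n-F_0\|\ge e^{-s-1}/(4L)\ge n^{-\theta'}/(4eL).
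$$
So $n^\theta\|\hat F_n-F_0\|$ is not tight.\eop

From now until the proof of Lemma \ref{lem:mle} we assume (\ref{cond}). Since $\gamma$ is the derivative of $\log h_0(Q(\cdot))$, we have $B(s,t)=\int_s^t\{1-\exp(-\int_s^u\gamma)\}\,du$. The first condition in (\ref{cond}) therefore gives
\begin{equation}
\label{Blower}
B(s,t)\ge c\,\frac{(|t-s|\wedge1)^2}{(1+s)^2},\qquad s>0,\ t\ge0 .
\end{equation}
The second gives, for $0<\theta<\rho$,
\begin{equation}
\label{Blimit}
B(\theta L,\rho L)\to\kappa\int_\theta^\rho\Bigl(\frac1\theta-\frac1u\Bigr)du=\kappa\,\psi(\theta/\rho),\qquad\psi(\theta)=\frac1\theta-1+\log\theta .
\end{equation}
The function $\psi$ decreases from $\infty$ to $0$ on $(0,1]$, and $G_\kappa=e^{-\kappa\psi}$.

Fix $0<\theta_1<\theta_2<\frac12$ and put
$$
\tau=\theta_1L,\qquad a_n=Q(\tau),\qquad\Delta_n=T_n-T_n(a_n),\qquad\Omega_n=\{\delta_n\le n^{-\theta_2}\}.
$$
We have $\Delta_n\ge0$, because $\hat S_n\ge\hat S_{n,a_n}$ on $[0,a_n]$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $P(\Omega_n^c)$ decreases faster than every power of $n$. On $\Omega_n$, for large $n$,
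\begin{equation}
\label{eta}
\sup_{t\le\tau}|m(t)|\le\eta_n:=2n^{\theta_1-\theta_2}.
\end{equation}
For $\theta\in(0,\theta_1)$, the sign of
$$
Z_n(\theta)=\sup_{t\ge\tau}\{m(t)-B(\theta L,t)\}
$$
decides whether the tail reaches level $\theta L$.

\begin{lemma}
\label{lem:dich}
Fix $\theta\in(0,\theta_1)$ and $\eps\in(0,1]$. For all large $n$ the following holds on $\Omega_n$.
\begin{enumerate}
\item[(a)] If $Z_n(\theta)\le-\eps$, then $\|\hat F_n-F_0\|\le3n^{-\theta}$ and $\Delta_n\le9n^{-2\theta}$.
\item[(b)] If $Z_n(\theta)>\eps$, then $\|\hat F_n-F_0\|\ge n^{-\theta}/L^2$ and $\Delta_n\ge n^{-2\theta}/L^2$.
\end{enumerate}
\end{lemma}

\noindent
{\bf Proof.} Put $s=\theta L$.

(a) Let $0<u\le s$. For $t\ge\tau$ we have $m(t)\le B(s,t)\le B(u,t)$. For $t\le\tau$ with $|t-u|\ge1$, (\ref{Blower}) and (\ref{eta}) also give $m(t)\le B(u,t)$. For $|t-u|\le1$ we have $M(t)\le1+e^{u+1}\delta_n$. By Lemma \ref{lem:tangent}(i), $\hat S_n-S_0\le e\delta_n$ on $[0,Q(s)]$. Since $\hat S_n$ is nonincreasing, it is at most $n^{-\theta}+e\delta_n$ further on. With (F3) this proves the first bound.

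The lower semicontinuous function $t\mapsto B(s,t)-m(t)$ is at most $\eta_n$ at $t=s$. It is at least $\min(\eps,cL^{-2}-\eta_n)>\eta_n$ if $|t-s|\ge1$. So it attains its minimum at some $t^*\in(s-1,s+1)$. By (\ref{identity}), a line lying below $\HH_n(\cdot\,-)$ touches it at $x^*=Q(t^*)$. On $[0,x^*]$, both $\hat H_n$ and $\hat H_{n,a_n}$ therefore equal the greatest convex minorant on that interval. Consequently
$$
\Delta_n\le\int_{(x^*,\infty)}\hat S_n\,d\F_n\le\Sn(x^*)^2\le(en^{-\theta}+\delta_n)^2\le9n^{-2\theta}.
$$

(b) By Lemma \ref{lem:tangent}(ii), $\hat H_n\le H_0+\eta_n-\eps/(2L)$ on $[Q(s+1),Q(s+2)]$. By (\ref{eta}) and the convexity of $H_0$, we have $\hat H_{n,a_n}\ge H_0-\eta_n$. So $\hat S_n-S_0$ and $\hat S_n-\hat S_{n,a_n}$ are both at least $c\eps n^{-\theta}/L$ on this interval. Its $\F_n$-measure is at least $cn^{-\theta}$, and both bounds follow.\eop

Next we prove a central limit theorem for $T_n(a_n)$. To get from (\ref{GJ}) to the growing interval $[0,a_n]$, we need a variance bound for the two ends. We obtain it by removing one observation.

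Let $Y(x)=n\Sn(x)$, let $\hat Y$ be its least log-concave majorant on $[0,a_n]$, and put $d=\hat Y-Y$. The function $\log\hat Y$ is a polygon, with $\hat Y=Y$ at its vertices. An {\it edge} is a closed interval between consecutive vertices. Define $Y^-$, $\hat Y^-$ and $d^-$ in the same way from the counts of $X_1,\dots,X_{n-1}$, and let $m^-(t)=\log\{e^tY^-(Q(t))/n\}$. For $0<s\le\tau$ put
$$
w(s)=\Bigl\{\frac{e^s(1+s)^4}n\Bigr\}^{1/3},\qquad
R(s)=w(s)+(1+s)^2\sup_{t\ge0,\ |t-s|\le1}\frac{|M(t)-M(s)|}{|t-s|+w(s)} .
$$

\begin{lemma}
\label{lem:edges}
For large $n$ and all $s\in(0,\tau]$ the following holds.
\begin{enumerate}
\item[(a)] $ER(s)^2\le Cw(s)^2$ and $E\{R(s)^2\mid E_1=s\}\le Cw(s)^2$.
\item[(b)] On $\Omega_n$, let $[Q(u),Q(v)]$ be an edge of $\hat Y$ or $\hat Y^-$ containing $Q(s)$. Then $v-u\le CL\sqrt{\eta_n}$, the edge contains at most $CnR(s)$ observations, and $Y^-(Q(u))/Y^-(Q(v))\le1+CR(s)$. If it is an edge of $\hat Y$, then $d\le Cn\min\{1,R(s)^2\}$ on it.
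\end{enumerate}
\end{lemma}

\noindent
{\bf Proof.} Write $w=w(s)\le1$ and $R=R(s)$.

(a) By Doob's inequality, $E\sup_{|t-s|\le r}|M(t)-M(s)|^2\le Ce^sr/n$ for $r\le2$. Splitting the range of $|t-s|$ at the points $2^jw$ gives
$$
ER^2\le2w^2+C(1+s)^4\sum_{j\ge0}\frac{e^s2^jw}{n\,4^jw^2}\le Cw^2 .
$$
Given $E_1=s$, the process $M$ is $1-1/n$ times the corresponding process for $n-1$ observations, plus $e^t1\{t\le s\}/n$. The last term adds at most $(1+s)^2e^s/(nw)\le w$ to $R$.

(b) On $\Omega_n$ we have $M\in[\frac12,2]$ and $|m^-(t)-m(t)|\le Ce^t/n$ on $[0,\tau]$. Also $e^s/n\le w^2/(1+s)^2$. So both $\bar m=m$ and $\bar m=m^-$ satisfy $|\bar m|\le2\eta_n$ on $[0,\tau]$, and
\begin{equation}
\label{osc}
|\bar m(t)-\bar m(s)|\le C\,\frac{R\,(|t-s|+R)}{(1+s)^2},\qquad t\in[0,\tau],\ |t-s|\le1 .
\end{equation}
Let $\bar m$ be the function belonging to the given edge, and put $s'=(u+v)/2$. The chord over the edge lies below the empirical cumulative hazard at $Q(s')$. Subtracting $\ell_{s'}$ as in (\ref{identity}), we find that
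$$
\bar m(t)-\bar m(s')\ge B(s',t)\quad\mbox{for }t=u\mbox{ or }t=v .
$$
By (\ref{Blower}) this first gives $v-u\le CL\sqrt{\eta_n}\le1$. Then (\ref{osc}) applies and gives $(v-u)^2\le CR(v-u+R)$, so that $v-u\le CR$.

By (\ref{osc}) again, $m$ and $m^-$ oscillate by at most $C\min(1,R^2)\le CR$ on $[u,v]$. Thus
$$
\log\{Y(Q(u))/Y(Q(v))\}=v-u+m(u)-m(v)\le C\min(1,R),
$$
and the same holds for $Y^-$. This proves the bound on the ratio and, since $nR\ge1$, the bound on the number of observations. Finally, on an edge of $\hat Y$ the convexity of $H_0$ gives $\hat H_{n,a_n}(Q(t))\ge t-\max\{m(u),m(v)\}$ for $t\in[u,v]$. So $\log(\hat Y/Y)$ is at most the oscillation of $m$, which gives the bound on $d$.\eop

\begin{lemma}
\label{lem:clt}
$n^{2/3}ET_n(a_n)\to\mu$ and $n^{5/6}\{T_n(a_n)-ET_n(a_n)\}\tod N(0,\sigma^2)$.
\end{lemma}

\noindent
{\bf Proof.} Let $I$ be a finite union of intervals of levels and $I_n=I\cap[0,\tau]$. Put
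$$
T_n^I=n^{-2}\sum_{i\le n}d(X_i)1\{E_i\in I_n\},\qquad\pi(I)=\int_I(1+s)^{8/3}e^{-s/3}\,ds .
$$
Then $T_n^{[0,\infty)}=T_n(a_n)$. We claim that, with $C$ independent of $I$,
\begin{equation}
\label{moments}
\limsup_{n\to\infty}n^{2/3}ET_n^I\le C\pi(I),\qquad\limsup_{n\to\infty}n^{5/3}\,{\rm var}\,T_n^I\le C\pi(I).
\end{equation}
Since $0\le T_n^I\le1$, the event $\Omega_n^c$ is negligible. By Lemma \ref{lem:edges},
$$
ET_n^I\le C\int_{I_n}w(s)^2e^{-s}\,ds+P(\Omega_n^c),
$$
which gives the first bound.

For the variance, work on $\Omega_n$ and write $z=X_n$, so that $Y=Y^-+1_{[0,z]}$. Let $x\in[0,a_n]$ lie in the edge $[x_1,x_2]$ of $\hat Y$ and in the edge $[y_1,y_2]$ of $\hat Y^-$. We show that
\begin{equation}
\label{addone}
|d(x)-d^-(x)|\le1\{z\in[x_1,x_2]\cup[y_1,y_2]\}+\frac{Y^-(x_1)}{Y^-(x_2)}-1 .
\end{equation}
As $\hat Y\ge\hat Y^-$, we always have $d(x)\ge d^-(x)-1$, and $d(x)\ge d^-(x)$ if $z<y_1$. Suppose $z>y_2$, and write $x=\lambda y_1+(1-\lambda)y_2$. Superadditivity of the geometric mean gives
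$$
\hat Y(x)\ge\{Y^-(y_1)+1\}^\lambda\{Y^-(y_2)+1\}^{1-\lambda}\ge\hat Y^-(x)+1,
$$
so again $d(x)\ge d^-(x)$. In the other direction, with $x=\lambda x_1+(1-\lambda)x_2$,
$$
\hat Y(x)-\hat Y^-(x)\le Y(x_1)^\lambda Y(x_2)^{1-\lambda}-Y^-(x_1)^\lambda Y^-(x_2)^{1-\lambda}.
$$
The right side vanishes if $z<x_1$. It is always at most $Y^-(x_1)/Y^-(x_2)$, because $Y/Y^-\le1+1/Y^-(x_2)$ at both endpoints. If $z>x_2$, then $Y(x)-Y^-(x)=1$ is subtracted from it. This proves (\ref{addone}).

Sum (\ref{addone}) over the points $X_i$ with $i<n$ and $E_i\in I_n$, and add the term $d(X_n)1\{E_n\in I_n\}$. At most four edges of the two majorants contain $z$. By Lemma \ref{lem:edges}(b), removing $X_n$ therefore changes the sum $n^2T_n^I$ by at most
$$
CnR(E_n)1\{E_n\in I_n^+\}+C\sum_{i<n}R(E_i)1\{E_i\in I_n\}.
$$
Here $I_n^+$ is the set of levels in $[0,\tau]$ within distance $CL\sqrt{\eta_n}=o(1)$ of $I$. By Lemma \ref{lem:edges}(a) and the Cauchy--Schwarz inequality, this bound has second moment at most $Cn^{4/3}\pi(I_n^+)$. By the inequality of {\sc Efron and Stein} (1981), the variance of a symmetric statistic is at most $n$ times the mean square of its change when one observation is removed. Hence ${\rm var}\,T_n^I\le Cn^{-5/3}\pi(I_n^+)+o(n^{-5/3})$, and (\ref{moments}) is proved.

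Now take $I=[s_1,s_2]$ with $0<s_1<s_2<\infty$, and put $a=Q(s_1)$, $b=Q(s_2)$. The greatest convex minorant on $[a,b]$ lies between $\hat H_{n,a_n}$ and $\HH_n(\cdot\,-)$. It thus agrees with $\hat H_{n,a_n}$ on every edge contained in $[a,b]$. Applying Lemma \ref{lem:edges} to the edges containing $a$ and $b$, we get on $\Omega_n$
$$
0\le T_n^I-T_n[a,b]\le C\{R(s_1)^3+R(s_2)^3\}=O_p(n^{-1}).
$$
By (\ref{GJ}), $n^{5/6}(T_n^I-ET_n[a,b])\tod N(0,\sigma^2(a,b))$. This sequence is tight and has bounded variance by (\ref{moments}). So it is uniformly integrable, and its mean tends to zero. Therefore
$$
n^{5/6}(T_n^I-ET_n^I)\tod N(0,\sigma^2(a,b)),\qquad n^{2/3}ET_n^I\to\mu(a,b).
$$
Apply (\ref{moments}) to the complement of $I$, and let $s_1\downarrow0$ and $s_2\uparrow\infty$.\eop

\noindent
{\bf Proof of Theorem \ref{th:main}.} Let $\xi_n=\sup_{t\ge\tau}m(t)-m(\tau)$. On the negligible event $M(\tau)=0$, let $\xi_n$ be an auxiliary independent exponential variable. By (F2), $\xi_n$ is standard exponential and independent of $T_n(a_n)$. Put $\Theta_n=\psi^{-1}(\xi_n/\kappa)$, which has the law of $\Theta$. Fix $\theta\in(0,\theta_1)$.

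If $\kappa=\infty$, then $Z_n(\theta)\le m^*-B(\theta L,\tau)\topr-\infty$. Suppose $\kappa<\infty$, and let $\rho\in(\theta_1,1)$. By (F1), $\sup_{t\le\rho L}|m(t)|\topr0$. With high probability $m=-\infty$ beyond $L/\rho$. So the supremum of $m$ over $[\rho L,L/\rho]$ is $\xi_n+o_p(1)$. By (\ref{Blimit}), on this interval $B(\theta L,\cdot)$ lies between $\kappa\psi(\theta/\rho)+o(1)$ and $\kappa\psi(\theta\rho)+o(1)$. Letting $\rho\uparrow1$, we obtain
$$
Z_n(\theta)=\max\bigl\{\xi_n-\kappa\psi(\theta),\ -\kappa\psi(\theta/\theta_1)\bigr\}+o_p(1).
$$
Apply Lemma \ref{lem:dich} with $\eps\downarrow0$, using that $\xi_n$ has a fixed continuous law. For every $\kappa$ we conclude that, outside an event of vanishing probability,
\begin{equation}
\label{alternative}
\begin{array}{lll}
\Theta_n>\theta\ \Longrightarrow&\|\hat F_n-F_0\|\le3n^{-\theta},&\Delta_n\le9n^{-2\theta},\\[2pt]
\Theta_n<\theta\ \Longrightarrow&\|\hat F_n-F_0\|\ge n^{-\theta}/L^2,&\Delta_n\ge n^{-2\theta}/L^2 .
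\end{array}
\end{equation}
Since $\theta_1<\frac12$ is arbitrary, (\ref{alternative}) and (F3) give the first limit in (i).

That limit shows that the $\limsup$ of the probability in (ii) is at most $1-G_\kappa(\frac12)$. For the $\liminf$, note that $H_0$ is strictly convex, and apply Lemma \ref{lem:upper} with $\theta>\frac12$ and $A<\kappa\psi(\theta)$. This gives the lower bound $P(m^*\le A)=1-e^{-A}$. Letting $A\uparrow\kappa\psi(\theta)$ and $\theta\downarrow\frac12$ proves (ii).

Now take $\theta_1=\frac9{20}$, so that $\mu_n=ET_n(a_n)$. By Lemma \ref{lem:clt}, $n^{2/3}\mu_n\to\mu$ and $T_n=n^{-2/3}\{\mu+o_p(1)\}+\Delta_n$. The second limit in (i) follows from (\ref{alternative}).

Next let $\theta<\frac5{12}<\theta'<\frac9{20}$. By (\ref{alternative}), $n^{5/6}\Delta_n$ tends to zero in probability on $\{\Theta_n>\theta'\}$, and to infinity on $\{\Theta_n<\theta\}$. We use Lemma \ref{lem:clt} and the independence of $\Theta_n$ and $T_n(a_n)$. They show that all limit points of the probability in (iii) lie between $\{1-G_\kappa(\theta')\}\Phi(x/\sigma)$ and $\{1-G_\kappa(\theta)\}\Phi(x/\sigma)$. Letting $\theta,\theta'\to\frac5{12}$ proves (iii).

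In (iv), (F1) gives $\sup_{t\le H_0(b_n)}|m(t)|\topr0$. By (\ref{Blimit}), the supremum defining $Z_n(\theta')$, restricted to $t\le H_0(b_n)$, is below a negative constant with high probability. The touching argument in Lemma \ref{lem:dich}(a), applied on $[0,b_n]$, then gives $0\le T_n(b_n)-T_n(a_n)\le9n^{-2\theta'}=o(n^{-5/6})$. So (iv) follows from Lemma \ref{lem:clt}.\eop

\noindent
{\bf Proof of Theorem \ref{th:weibull}.} For $\theta\in(0,1]$ let
$$
J(\theta)=\theta\Bigl(1+\frac{1-\theta}{p\theta}\Bigr)^p-1,
$$
which is positive for $\theta<1$ by Bernoulli's inequality. Substituting $r=1+(1-\theta)/(p\theta)$ gives
$$
J(\theta)+q\theta=\frac{r^p+q}{1+p(r-1)}-1 .
$$
This is minimal where $(p-1)r^{p-1}(r-1)=q$, and there it equals $r^{p-1}-1$. Comparing with (\ref{rho}), we get $\rho_q=\min_\theta\{J(\theta)+q\theta\}$.

Fix $\theta\in(0,\theta_1)$ and put $s=\theta L$. We show that
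\begin{equation}
\label{LD}
cn^{-J(\theta)}\le P(Z_n(\theta)>1)\le P(Z_n(\theta)>-1)\le Cn^{-J(\theta)} .
\end{equation}
Let $N(t)=\#\{i:E_i\ge t\}$ and $\phi(t)=\ell_s(Q(t))=s+ps\{(t/s)^{1/p}-1\}$. Then
$$
m(t)-B(s,t)=\phi(t)-L+\log N(t).
$$
If $\phi(t)=L+O(1)$, then $t=\{1+J(\theta)\}L+O(1)$ and $B(s,t)=J(\theta)L+O(1)$. A single $E_i$ beyond the solution of $\phi(t)=L+2$ forces $Z_n(\theta)\ge2$. This gives the lower bound in (\ref{LD}).

For the upper bound, let $t_k$ be the smallest $t\ge\tau$ with $\phi(t)\ge L-\log k-1$. If $Z_n(\theta)>-1$, then $N(t_k)\ge k$ for some $k\ge1$. Since $t_k=\phi(t_k)+B(s,t_k)$,
$$
P(N(t_k)\ge k)\le(ene^{-t_k}/k)^k\le\exp\{k(2-B(s,t_k))\}.
$$
For fixed $k$ this is $O(n^{-kJ(\theta)})$. For all $k$ we have $B(s,t_k)\ge B(\theta L,\theta_1L)=\beta L$, where $\beta=B(\theta,\theta_1)>0$. So the terms with $k>J(\theta)/\beta$ also sum to $O(n^{-J(\theta)})$, and (\ref{LD}) follows.

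Write $D_n=\|\hat F_n-F_0\|\le1$. By Lemma \ref{lem:dich} and (\ref{LD}), for every $\theta\in(0,\frac12)$ and large $n$,
$$
P(D_n>3n^{-\theta})\le Cn^{-J(\theta)},\qquad P(D_n\ge n^{-\theta}/L^2)\ge cn^{-J(\theta)} .
$$
Summing the first inequality over a finite grid of mesh $\eps$ in $(0,\frac12)$ gives $ED_n^q\le Cn^{-\min(\rho_q,q/2)+q\eps}$. By (F3), $ED_n^q\ge cn^{-q/2}$. If $\rho_q<q/2$, the minimizing $\theta$ is below $\frac12$, and the second inequality gives $ED_n^q\ge n^{-\rho_q+o(1)}$. This proves (i).

The same argument, applied to $\Delta_n$ with $\theta_1=\frac9{20}$, gives
$$
ET_n-\mu_n=E\Delta_n\le n^{-\min(\rho_2,\,9/10)+o(1)},
$$
and $E\Delta_n\ge n^{-\rho_2+o(1)}$ if $\rho_2<\frac9{10}$. So $n^{5/6}(ET_n-\mu_n)$ tends to zero if $p>p^*$, and to infinity if $p<p^*$. Part (ii) now follows from Theorem \ref{th:main}(iii) with $\kappa=\infty$.\eop

\noindent
{\bf Proof of Lemma \ref{lem:mle}.} Let $A_0(x)=\int_0^xh_0\Sn\,dy$, $A(x)=\int_0^x\tilde h_n\Sn\,dy$ and $\tilde H_n(x)=\int_0^x\tilde h_n\,dy$. The process $\F_n-A_0$ is a martingale with variance at most $1/n$. So $K=\|\F_n-A_0\|$ satisfies $EK^2\le4/n$. As a function of $\int_0^x\Sn\,dy$, $A_0-K$ is a convex minorant of $\F_n(\cdot\,-)$. Hence $g=\F_n-A$ satisfies $0\le g\le2K$ on $[0,X_{(n)})$.

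On this interval $V=\F_n-\tilde F_n$ solves $dV=dg-\tilde h_nV\,dx$ with $V(0)=0$. Therefore
$$
V(x)=g(x)-\int_0^xg(y)\,\tilde h_n(y)\,e^{\tilde H_n(y)-\tilde H_n(x)}\,dy .
$$
Both terms on the right lie in $[0,2K]$, and $V$ vanishes from $X_{(n)}$ on. Thus $\|V\|\le2K$.\eop

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Daniels, H.E. (1945). The statistical theory of the strength of bundles of threads. I. {\it Proc. Roy. Soc. London Ser. A} {\bf 183}, 405--435.
\item Durot, C. (2008). Testing convexity or concavity of a cumulated hazard rate. {\it IEEE Trans. Reliab.} {\bf 57}, 465--473.
\item Durot, C. and Lopuha\"a, H.P. (2014). A Kiefer--Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. {\it Electron. J. Stat.} {\bf 8}. arXiv:1308.0417.
\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. {\it Ann. Statist.} {\bf 9}, 586--596.
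\item Groeneboom, P. and Jongbloed, G. (2012). Isotonic $L_2$-projection test for local monotonicity of a hazard. {\it J. Statist. Plann. Inference} {\bf 142}. arXiv:1101.3306.
\item Groeneboom, P. and Jongbloed, G. (2013). Testing monotonicity of a hazard: asymptotic distribution theory. {\it Bernoulli} {\bf 19}. arXiv:1101.3333.
\item Hall, P. and Van Keilegom, I. (2005). Testing for monotone increasing hazard rate. {\it Ann. Statist.} {\bf 33}, 1109--1137.
\item Kiefer, J. and Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. {\it Z. Wahrsch. Verw. Gebiete} {\bf 34}, 73--85.
\item Lando, T. (2023). Testing departures from the increasing hazard rate property. {\it Statist. Probab. Lett.} {\bf 193}.
\item Lopuha\"a, H.P. and Musta, E. (2018). The distance between a naive cumulative estimator and its least concave majorant. {\it Statist. Probab. Lett.} {\bf 139}. arXiv:1706.05173.
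\item Marshall, A.W. and Proschan, F. (1965). Maximum likelihood estimation for distributions with monotone failure rate. {\it Ann. Math. Statist.} {\bf 36}, 69--77.
\item Tenga, R. and Santner, T.J. (1984). Testing goodness of fit to the increasing failure rate family. {\it Naval Res. Logist. Quart.} {\bf 31}, 617--630.
\item Wang, J.-L. (1986). Asymptotically minimax estimators for distributions with increasing failure rate. {\it Ann. Statist.} {\bf 14}, 1113--1131.
\item Woodroofe, M. and Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. {\it Statist. Sinica} {\bf 3}, 501--515.
\end{list}}

\end{document}
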